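\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}

\title{\bf Distributed State Estimation of Discrete-Time LTI Systems\\
via Static Gains and Short Messages}
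\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discrete-time linear time-invariant system of order $n\ge2$,
observed by a sensor network whose directed graph and edge weights are given.
Each node runs a Luenberger observer of order $n$ with one static consensus
gain, and broadcasts a fixed linear function of its estimate once per step.
Let $g$ be the largest geometric multiplicity of an eigenvalue of the system
matrix. We prove that, if every source component of the graph is jointly
observable, messages of $\min\{n,g+2\}$ scalars suffice to give the error
dynamics of each strongly connected component any real characteristic
polynomial. For convergence alone, joint detectability of the source
components is necessary and sufficient. This removes the Laplacian eigenvalue
inequalities and the independence assumption required by Fattore, Valcher,
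Gao and Yang. The price is the use of node-dependent matrix gains, whose
existence we show by degree theory. Both statements fail for $n=1$, and $g+2$
cannot in general be replaced by $g$.
\end{abstract}

\section{Introduction}
In distributed state estimation, $N$ sensors watch the same plant of order
$n$, and each of them makes up for its missing measurements by communicating
with its neighbors. The simplest architecture gives every node a Luenberger
observer and one consensus term. In continuous time it works for every jointly
observable, strongly connected network, because the consensus gain can be
taken large \cite{Han}. This argument is not available in discrete time, where
the known designs either enrich the architecture or restrict the plant.

Park and Martins \cite{Park} identified detectability of the source components
as the basic solvability condition, and met it by using additional observer
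states and designed weights. For jointly observable, strongly connected
networks, Wang and Morse \cite{WangMorse} assigned the whole error spectrum,
using a gain matrix for every edge and $N-1$ additional states. Mitra and
Sundaram \cite{Mitra} avoided additional states by choosing the weights so
that each portion of the state travels along a tree. The scheme of
\cite{Split} uses several communication rounds per sampling step. Zhao, Yang,
Fleming and Chen \cite{Zhao} studied observers with one round and no
additional states, and gave a sufficient condition in the form of a nonlinear
matrix inequality.

A second line of work treats the edge weights as data. Gao and Yang
\cite{GaoYang} used the Jordan form of the system matrix and a single coupling
strength. Fattore, Valcher, Gao and Yang \cite{FVGY}, whose work is our
starting point, allowed one strength for each Jordan miniblock; see also
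\cite{FVGY2}. They assume joint detectability, and linear independence of
certain columns of each output matrix. Their Theorem~4 states that their
observer exists if and only if, for every miniblock whose eigenvalue $\lambda$
is unstable, some real $\kappa$ satisfies
\begin{equation}\label{eq.old}
|1-\kappa\mu|<1/|\lambda|
\end{equation}
for all eigenvalues $\mu$ of the matrix obtained from the Laplacian by
deleting the nodes that observe the miniblock. As soon as this matrix has two
distinct eigenvalues, \eqref{eq.old} bounds $|\lambda|$.

\medskip
We keep the given weights, the single communication round and the static
gains, but let the consensus gain be a matrix that depends on the node. For
$n\ge2$, no condition like \eqref{eq.old} remains: a convergent observer
exists exactly when the source components are jointly detectable
(Theorem~\ref{th.det}). If they are jointly observable, the error spectrum of
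every strongly connected component can be assigned freely
(Theorem~\ref{th.main}). Moreover, the nodes need not exchange their
estimates. At most $g+2$ scalars are enough, where $g$ is the largest number
of Jordan miniblocks that share an eigenvalue. For a cyclic system matrix this
means at most three scalars, however large $n$ and $N$ are. The results are
existence statements, and the gains depend on the entire network.
Remark~\ref{rem.comp} gives a closer comparison.

The proof draws on three earlier ideas. Placing poles by perturbing a
degenerate compensator is due to Wang \cite{XWang} and to Leventides and
Karcanias \cite{LK}. Topological degree was applied to inverse eigenvalue
problems with complex diagonal unknowns by Friedland \cite{Friedland} and
Alexander \cite{Alexander}. The use of generic local gains to make a network
observable from one node goes back to Corfmat and Morse \cite{CM}. What we add
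is a degenerate configuration that exists for every choice of the weights. Near
it, the low-order coefficients of the characteristic polynomial can be
adjusted linearly, and the remaining ones by a real map of nonzero degree.

\smallskip
Section~\ref{sec.setup} states the problem and reduces it to one strongly
connected block. Section~\ref{sec.sol} solves it. An example follows in
Section~\ref{sec.ex}, and Section~\ref{sec.concl} lists what remains open. The
degree computation is in the Appendix.

\medskip\noindent
{\bf Notation.} We write $[h,k]=\{h,\dots,k\}$. The symbols $\mathbf e_i$ and
$\one$ stand for a canonical vector and the all-ones vector, $\sigma(M)$ for
the spectrum of $M$, and $\adj M$ for its adjugate. The submatrix with rows in
$\cI$ and columns in $\cJ$ is $M_{\cI\cJ}$, and $M_\cI=M_{\cI\cI}$. A
\emph{P-matrix} is a matrix whose principal minors are all positive. The space
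of real polynomials of degree at most $d$ is $\cP_d$. Subspaces are
complexified whenever a complex number $s$ is involved.

A weighted digraph has weights $a_{ij}\ge0$, with $a_{ii}=0$ and $a_{ij}>0$
exactly when there is an edge from $j$ to $i$. Its Laplacian $\cL$ has
off-diagonal entries $-a_{ij}$ and zero row sums. A strongly connected
component is a \emph{source component} if no edge enters it from outside. A
\emph{grounded matrix} is the sum of the Laplacian of a strongly connected
digraph and a nonzero, nonnegative diagonal matrix. We use three standard
facts on M-matrices \cite[Ch.~6]{BP}.
\begin{itemize}
\item[(M1)] A grounded matrix is a P-matrix, and its inverse has positive
entries.
\item[(M2)] The Laplacian of a strongly connected digraph has kernel
$\spn\{\one\}$, and its proper principal minors are positive.
\item[(M3)] If $\Lambda$ is of either kind and its indices are partitioned
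into nonempty sets $\cI,\cJ$, then $-\Lambda_\cJ^{-1}\Lambda_{\cJ\cI}$ is
nonnegative and has no zero row.
\end{itemize}

\section{Problem set-up}\label{sec.setup}
The plant and the sensors are
\[
x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t),\quad i\in[1,N],
\]
with $x(t)\in\R^n$ and real matrices. The input $u$ is known to all nodes, and
$C_i=0$ is allowed. We let $g$ be the largest geometric multiplicity of an
eigenvalue of $A$. Node $j$ broadcasts $\Gamma\hat x_j(t)$, where the
\emph{message matrix} $\Gamma$ is common to all nodes, and node $i$ runs
\begin{equation}\label{eq.obs}
\hat x_i(t+1)=A\hat x_i(t)+Bu(t)+L_i\bigl(y_i(t)-C_i\hat x_i(t)\bigr)
+K_i\sum_{j}a_{ij}\bigl(\Gamma\hat x_j(t)-\Gamma\hat x_i(t)\bigr).
\end{equation}
The gains $L_i$ and $K_i$ are real and constant. The error
$e=\col\{x-\hat x_i\}$ obeys $e(t+1)=\Phi e(t)$, where
\[
\Phi=I\otimes A-\diag\{L_iC_i\}-\diag\{K_i\}(\cL\otimes\Gamma).
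\]
Thus all estimates converge, from all initial conditions, if and only if
$\Phi$ is Schur. For spectrum assignment we need the following.

\begin{assumption}\label{ass}
Every source component $\cS$ is jointly observable, that is, the pair
$(A,\col\{C_i\}_{i\in\cS})$ is observable.
\end{assumption}

Joint detectability is defined in the same way. We prepare the solution in
three steps, assuming $n\ge2$.

\medskip\noindent
{\bf Step 1.} If the nodes are ordered by strongly connected components, then
$\Phi$ is block triangular, with one diagonal block $\Phi_\cS$ for each
component $\cS$. This block involves only $\cL_\cS$ and the gains of the nodes
in $\cS$. We may therefore study one \emph{block} at a time. We label its nodes
by $[0,k]$, write $\Lambda$ for $\cL_\cS$, and put $\nu=n(k+1)$. Under
Assumption~\ref{ass}, each block is of one of two types.
\begin{itemize}
\item[(S)] $\Lambda$ is the Laplacian of a strongly connected digraph, and
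$(A,\col\{C_i\}_{i\in[0,k]})$ is observable.
\item[(G)] $\Lambda$ is grounded. Here we ignore the sensors and set $C_i=0$.
\end{itemize}
A block is \emph{assignable} if every real monic polynomial of degree $\nu$ is
its characteristic polynomial for some gains.

For type (G), the vector $z=\Lambda^{-1}\mathbf e_0$ is positive by (M1).
Dividing $e_i$ and $K_i$ by $z_i$ replaces $\Lambda$ with
$\Lambda\diag\{z_i\}$. So we may assume that
\begin{equation}\label{eq.norm}
\Lambda\one=0\ \text{ for type (S)},\qquad
\Lambda\one=\mathbf e_0\ \text{ for type (G)}.
\end{equation}
In both cases $\Lambda_{[1,k]}$ is invertible, and rows $1,\dots,k$ of
$\Lambda$ have common kernel $\spn\{\one\}$.

\medskip\noindent
{\bf Step 2.} We choose a message matrix with $q=\min\{n,g+2\}$ rows. If $n=2$
or $A$ is a multiple of the identity, then $q=n$ and we take $\Gamma=I$.

Otherwise $q\ge3$ and $g\le n-1$. By the PBH test, $(A,\Gamma_0)$ is
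observable for almost every $\Gamma_0\in\R^{g\times n}$. Choose such a
$\Gamma_0$ whose first row $f$ is nonzero, is not a left eigenvector of $A$,
and is not proportional to a nonzero row of any $C_i$. Let the rows of
$\Gamma$ be a basis of a $q$-dimensional space containing $fA$ and the rows of
$\Gamma_0$. We also fix a row $\bar f$ in this space with $f,fA,\bar f$
linearly independent.

In all cases $(A,\Gamma)$ is observable. Hence a block with $k=0$ is
assignable by ordinary pole placement, and we may assume $k\ge1$.

\medskip\noindent
{\bf Step 3.} We write the gains in homogeneous form, so as to include
infinite gains. Put $(\Lambda e)_i=\sum_j\Lambda_{ij}e_j$ and
\[
H_ie=\begin{bmatrix}C_ie_i\\ \Gamma(\Lambda e)_i\end{bmatrix}.
\]
A \emph{row of node $i$} is an expression $\varphi(sI-A)e_i+\varphi'H_ie$,
with real row vectors $\varphi,\varphi'$. Its \emph{leading form} is
$\varphi e_i$, and it is \emph{static} if $\varphi=0$. A \emph{system}
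consists of $n$ rows of each node, say $P_i(sI-A)e_i+Q_iH_ie$. Regarded as
$\nu$ linear forms in $e$, these rows have a determinant $\chi\in\cP_\nu$.
Reordering the rows or changing coordinates multiplies $\chi$ by a nonzero
constant.

\begin{lemma}\label{lem.hom}
If a system has determinant $\delta p$, where $\delta\ne0$ and $p$ is monic of
degree $\nu$, then $p$ is the characteristic polynomial of the block for some
gains.
\end{lemma}
\begin{proof}
The coefficient of $s^\nu$ is a constant multiple of $\prod_i\det P_i$, so
each $P_i$ is invertible. Take $[\,L_i\ \ K_i\,]=P_i^{-1}Q_i$.
\end{proof}

\section{Problem Solution}\label{sec.sol}
{\bf A criterion for assignability:} By Lemma~\ref{lem.hom}, it suffices to
find systems whose determinants fill a neighborhood of $0$ in $\cP_\nu$. The
next lemma provides the top $2k+1$ coefficients, once the other ones can be
adjusted linearly.

\begin{lemma}\label{lem.crit}
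Let $d=\nu-2k-1$, and let $e_i^1,e_i^2$ be linear forms in $e_i$. Consider a
system that depends continuously on $\eta$ near $0\in\R^{d+1}$. Suppose that
it consists of a static row $Y_i$ of each node $i\in[0,k]$, a static row $Z_i$
of each node $i\in[1,k]$, and $d$ further rows, called dynamic. Assume the
following.
\begin{itemize}
\item[(a)] The determinant is given by a linear bijection
$\R^{d+1}\to\cP_d$ applied to $\eta$.
\item[(b)] At $\eta=0$, the leading forms of the dynamic rows, together with
the entries of $e^1=\col\{e_i^1\}_{i\in[0,k]}$ and
$\tilde e^2=\col\{e_i^2\}_{i\in[1,k]}$, are coordinates on $\R^\nu$. On the
common kernel of those leading forms,
\[
\begin{bmatrix}Y\\ Z\end{bmatrix}
=\mathbf W\begin{bmatrix}e^1\\ \tilde e^2\end{bmatrix},\qquad
\mathbf W=\begin{bmatrix}W&*\\ 0&W'\end{bmatrix},
\]
where $W$ is the Laplacian of a strongly connected digraph and $W'$ is a
P-matrix.
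\end{itemize}
Then the block is assignable.
\end{lemma}

\begin{proof}
Stack the static rows as $\Sigma=\col\{Y_1,Z_1,\dots,Y_k,Z_k,Y_0\}$, put
$Xe=\col\{e_1^1,e_1^2,\dots,e_k^1,e_k^2,e_0^1\}$, and reorder $\mathbf W$
accordingly. For $\theta\in\R^{2k+1}$, let $\Delta(\theta)$ be the block
diagonal matrix of Lemma~\ref{lem.deg}. Replace $\Sigma$ with
\[
\Sigma+\Delta(\theta)X(sI-I\otimes A)e .
\]
Each row is still a row of its own node. Write the new determinant as
\[
\chi_{\rm low}(\eta,\theta)+\sum_{j=1}^{2k+1}\psi_j(\eta,\theta)s^{d+j},
\qquad \chi_{\rm low}\in\cP_d .
\]

Let $\theta\ne0$, and let $S$ be the set of nonzero rows of $\Delta(\theta)$.
Only the dynamic rows and the rows in $S$ contain $s$. Taking their leading
forms gives
\[
\psi_{|S|}(\eta,\theta)=D_S(\eta)\det\Delta(\theta)_S ,
\]
where $D_S(\eta)$ is the determinant of the dynamic leading forms, the entries
of $Xe$ in $S$, and the entries of $\Sigma$ outside $S$. In the coordinates of
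(b), $D_S(0)=\det\mathbf W_{S^c}$.

By the shape of $\Delta$, the set $S$ contains the position of some $Y_i$. So
$\det\mathbf W_{S^c}$ is a proper principal minor of $W$ times a principal
minor of $W'$, with empty minors equal to $1$. It is positive by (M2). There
are finitely many sets $S$, so all these $D_S(\eta)$ are positive for small
$\eta$.

On a small ball around the origin, consider the homotopy
\[
(\eta,\theta)\mapsto
\bigl(\chi_{\rm low}(\eta,\tau\theta),\ \psi(\tau\eta,\theta)\bigr),
\qquad\tau\in[0,1].
\]
Its second component is nonzero if $\theta\ne0$. By (a), its first component
is nonzero if $\theta=0$ and $\eta\ne0$. At $\tau=0$ it is the product of a
linear bijection and the map $\psi(0,\cdot)$, which has nonzero degree by
Lemma~\ref{lem.deg}. Hence the map at $\tau=1$ has nonzero degree, and its
image contains a neighborhood of $0$. In particular, for each $p$ the
determinant equals $\delta p$ for some small $\delta\ne0$ and some
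$(\eta,\theta)$. Apply Lemma~\ref{lem.hom}.
\end{proof}

\noindent
{\bf Blocks with a nonscalar system matrix:} We use the static rows to force
all nodes to agree on $fe_i$ and $fAe_i$. They then agree on $f(sI-A)e_i$ as
well. Node $0$ ties this common quantity to one of its measurements, which
thereby becomes available to the whole block.

\begin{proposition}\label{prop.main}
If $n\ge3$ and $A$ is not a multiple of the identity, then every block of type
(S) or (G) is assignable.
\end{proposition}

\begin{proof}
Put $m=n-2$, so that $d=m(k+1)+1$. Define
\[
e_i^1=fAe_i,\qquad e_i^2=fe_i,\qquad V=\ker f\cap\ker fA,\qquad
\cZ=\{e:\ e_i^1=e_0^1,\ e_i^2=e_0^2\ \text{ for all } i\}.
\]
Then $\dim V=m$ and $\dim\cZ=d+1$. For each $s\in\C$, the space
$\cX(s)=\ker f(sI-A)$ has dimension $n-1$, and $\cX(s)\cap\ker f=V$.

\smallskip
\emph{1) A measurement at node $0$.} For type (S), choose a nonzero row $c$ of
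an output matrix in the block, label its node as $0$, and put $\zeta=ce_0$.
Since $n\ge3$, at most one eigenvalue has geometric multiplicity $n-1$. By
joint observability we can therefore require that
\begin{equation}\label{eq.c}
c\ \text{ does not vanish on }\ker(\lambda I-A)\
\text{ if this kernel has dimension } n-1 .
\end{equation}
For type (G), fix a real $s_0\notin\sigma(A)$, and put $c=f(A-s_0I)$ and
$\zeta=c(\Lambda e)_0$. Then \eqref{eq.c} holds again. Otherwise $f$ and
$f(\lambda I-A)$ would vanish on the same hyperplane, although they are
independent.

For both types, $\zeta$ is a static row of node $0$, it equals $ce_0$ on
$\cZ$, and $c$ is not a multiple of $f$.

\smallskip
\emph{2) Two directions.} Choose real vectors $a$ and then $b$ in the affine
space $\{w:fw=0,\ fAw=1\}$. We require, for $w=a$ and $w=b$, that
\begin{itemize}
\item[(i)] $w\notin(sI-A)\ker\Gamma$ for every $s\in\C$;
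\item[(ii)] $w\notin{\rm Im}(\lambda I-A)$ for every $\lambda\in\sigma(A)$;
\item[(iii)] $cw\ne0$, so that $c(sI-A)^{-1}w$ has finitely many zeros.
\end{itemize}
We further require that
\begin{itemize}
\item[(iv)] $\Gamma(sI-A)^{-1}b\notin\spn\{\Gamma(sI-A)^{-1}a\}$ at each zero
$s\notin\sigma(A)$ of $c(sI-A)^{-1}a$;
\item[(v)] $\bar fb\ne0$ and $\bar fb\ne\bar fa$.
\end{itemize}
This is possible, because each requirement fails only within a proper
algebraic subset of the affine space. Indeed, the vectors excluded by (i) form
a cone of dimension at most $n-q+1<\dim\ker f$. In (ii), the image does not
contain $\ker f$, as $f$ is not a left eigenvector. In (iv), the space
$\Gamma(sI-A)^{-1}\ker f=\Gamma\cX(s)$ has dimension at least $q-1\ge2$.
Requirements (iii) and (v) are covered by the choice of $c$ and $\bar f$.

Let $v\in\cZ$ be given by $v_0=a$ and $v_1=\dots=v_k=b$, and put
\[
\cN_i(s)=\{x\in\C^n:\ (sI-A)x\in\spn\{v_i\}\}.
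\]
This is the line through $(sI-A)^{-1}v_i$ if $s\notin\sigma(A)$. By (ii), it
is $\ker(sI-A)$ otherwise. Together with (i) and the observability of
$(A,\Gamma)$, this gives
\begin{equation}\label{eq.N}
\dim\cN_i(s)\le g,\qquad \cN_i(s)\cap\ker\Gamma=0\qquad\text{for all } s\in\C .
\end{equation}

\smallskip
\emph{3) The system.} Choose $T_i\in\R^{m\times n}$ injective on $V$ and such
that $T_iv_i=0$. The dynamic rows are
\[
R=f(sI-A)e_0+\beta\zeta,\qquad
R_i=(T_i+\mu_if)(sI-A)e_i+G_iH_ie,\quad i\in[0,k],
\]
where $R_i$ stands for $m$ rows. The static rows are
\[
Y_0=\bar f(\Lambda e)_0+\gamma\zeta,\qquad
Y_i=fA(\Lambda e)_i,\quad Z_i=f(\Lambda e)_i,\quad i\in[1,k].
\]
The parameters are $\beta,\gamma\in\R$ and $\mu_i\in\R^m$. The matrices $G_i$
will be fixed in part 5.

By \eqref{eq.norm}, the $2k$ rows $Y_i,Z_i$ with $i\ge1$ have common kernel
$\cZ$. Up to a nonzero constant, $\chi$ is thus the determinant of the other
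$d+1$ rows restricted to $\cZ$. On $\cZ$, the form $f(sI-A)e_i$ does not
depend on $i$. So we may replace $R_i$ with
\[
R_i-\mu_iR=T_i(sI-A)e_i+G_iH_ie-\beta\mu_i\zeta .
\]
Since $\zeta(v)=ca\ne0$, we have $\cZ=\spn\{v\}\oplus\cZ_0$, where
$\cZ_0=\cZ\cap\ker\zeta$. The values of the $d+1$ rows at $v$ do not depend on
$s$. They form the vector
\[
\eta=\col\bigl\{\,-1+\beta\,ca,\quad
\col\{-T_iAv_i+G_iH_iv-\beta\mu_i\,ca\}_i,\quad
\bar f(\Lambda v)_0+\gamma\,ca\,\bigr\}.
\]
For $\eta$ near $0$, these equations determine $\beta\ne0$, $\mu_i$ and
$\gamma$ continuously. We take $\eta$ as the parameter.

On $\cZ_0$ the $d+1$ rows do not depend on $\eta$. The leading forms $fe_0$
and $T_ie_i$ have common kernel $\spn\{v\}$ in $\cZ$, so they are coordinates
on $\cZ_0$. Splitting off the last entry $\eta''$ of $\eta$, we find that
$\chi$ is a nonzero constant times
\[
\det\begin{bmatrix}sI-F&\eta'\\ o&\eta''\end{bmatrix}
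=\eta''\det(sI-F)-o\,\adj(sI-F)\,\eta' ,
\]
for some $d\times d$ matrix $F$ and some row $o$. If $(F,o)$ is observable,
this vanishes only for $\eta=0$, and condition (a) of Lemma~\ref{lem.crit}
holds. By the PBH test, we must therefore choose the $G_i$ so that, for every
$s\in\C$, the only solution of
\begin{gather}
e\in\cZ,\qquad e_i\in\cX(s)\ \text{ for all } i,\qquad ce_0=0,\qquad
\bar f(\Lambda e)_0=0,\label{eq.k1}\\
T_i(sI-A)e_i+G_iH_ie=0\ \text{ for all } i\label{eq.k2}
\end{gather}
is $e=0$.

\smallskip
\emph{4) A dimension bound.} If a solution has $H_je=0$, then
$(sI-A)e_j\in\ker f\cap\ker T_j=\spn\{v_j\}$, that is, $e_j\in\cN_j(s)$. For a
set $\cI\subseteq[0,k]$ with complement $\cJ$, define
\[
\cU_\cI(s)=\{e\text{ satisfying \eqref{eq.k1}}:\
H_je=0\text{ and } e_j\in\cN_j(s)\text{ for all } j\in\cJ\}.
\]
We claim that
\begin{equation}\label{eq.claim}
\begin{aligned}
\dim\cU_\cI(s)&\le m|\cI|&&\text{for all } s,\\
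\dim\cU_\cI(s)&\le m|\cI|-1&&\text{for all but finitely many } s,
\text{ if }\cI\ne\emptyset .
\end{aligned}
\end{equation}

First let $\cI=\emptyset$ and $e\in\cU_\cI(s)$. For type (G), all $\Gamma e_i$
vanish, so $e=0$ by \eqref{eq.N}. For type (S), all $\Gamma e_i$ are equal and
$C_ie_i=0$. If $s\in\sigma(A)$, the $e_i$ lie in $\ker(sI-A)$ and coincide by
\eqref{eq.N}, so they vanish by joint observability. If $s\notin\sigma(A)$ and
$e_0\ne0$, then $c(sI-A)^{-1}a=0$ and $\Gamma e_1=\Gamma e_0\ne0$, contrary to
(iv). So $e_0=0$, and $e=0$ by \eqref{eq.N}.

Now let $\cI\ne\emptyset$. Restriction to $\cI$ maps $\cU_\cI(s)$ into
\[
\cY=\{(e_i)_{i\in\cI}:\ e_i\in\cX(s),\ fe_i\text{ independent of } i\},
\qquad\dim\cY=m|\cI|+1 .
\]
By (M3), the equations $H_je=0$ give
\begin{equation}\label{eq.harm}
\Gamma e_j=\sum_{i\in\cI}\omega_{ji}\Gamma e_i\quad(j\in\cJ),\qquad
\text{where }\ \sum_{i\in\cI}\omega_{ji}>0 .
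\end{equation}
So the restriction is injective, by \eqref{eq.N}. We must show that its image
has codimension at least $1$ in $\cY$ for all $s$, and at least $2$ for all
but finitely many $s$.

If $\cJ=\emptyset$, the image is cut out by the forms $ce_0$ and
$\bar f(\Lambda e)_0$. The second is nonzero on some element of $\cY$ with
$e_0=0$: take $e_j\in V\setminus\ker\bar f$ at one in-neighbor $j$ of node
$0$, and zero elsewhere. The first is nonzero on $\cY$ unless $c$ is
proportional to $f(sI-A)$, which happens for at most one $s$. This settles the
case.

If $\cJ\ne\emptyset$, identify $\cX(s)$ with the subspace of $\cY$ where all
$e_i$ equal one vector $x$, and let $\mathcal D$ be its intersection with the
image. It suffices to show that $\dim\mathcal D\le n-2$ for all $s$, and
$\dim\mathcal D\le n-3$ for all but finitely many $s$. For $x\in\mathcal D$
and $j\in\cJ$, \eqref{eq.harm} shows that $\Gamma e_j$ is a positive multiple
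of $\Gamma x$. Therefore
\begin{equation}\label{eq.D}
\mathcal D\subseteq\cN_j(s)+\ker\Gamma .
\end{equation}
If $q=g+2$, this gives $\dim\mathcal D\le g+n-q=n-2$. Otherwise $g=n-1$ and
$\Gamma$ is invertible. Then the same bound follows unless $\cN_j(s)$ is an
eigenspace of dimension $n-1$. In that event $e_0$ is a positive multiple of
$x$, so $cx=0$, and the bound follows from \eqref{eq.c}.

Finally, discard $\sigma(A)$ and the finitely many zeros in (iii). If
$0\in\cJ$, then $e_0\in\cN_0(s)\cap\ker c=0$, so
$\mathcal D\subseteq\ker\Gamma$. If $0\in\cI$, then $c$ vanishes on
$\mathcal D$ but not on the right side of \eqref{eq.D}. In both cases
$\dim\mathcal D\le n-q\le n-3$. This proves \eqref{eq.claim}.

\smallskip
\emph{5) Choice of the $G_i$.} A nonzero solution of
\eqref{eq.k1}--\eqref{eq.k2} lies in $\cU_\cI(s)$ for
$\cI=\{i:H_ie\ne0\}$, and $\cI\ne\emptyset$ by \eqref{eq.claim}. Fix $\cI$. By
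\eqref{eq.claim}, the pairs consisting of a number $s$ and a line in
$\cU_\cI(s)$ form an algebraic set of dimension at most $m|\cI|-1$. For a pair
with $H_ie\ne0$ for all $i\in\cI$, \eqref{eq.k2} imposes $m|\cI|$ independent
affine conditions on $G=(G_0,\dots,G_k)$. So the complex $G$ that admit a
nonzero solution lie in a proper algebraic subset. Such a subset cannot
contain all real points. We fix a real $G$ outside it, and (a) holds.

\smallskip
\emph{6) Condition (b).} At each node, $f$, $fA$ and the rows of $T_i+\mu_if$
form a basis, which gives the required coordinates. On the common kernel of
the leading forms we have $e_0^2=0$. Hence $Z=\Lambda_{[1,k]}\tilde e^2$, and
$W'=\Lambda_{[1,k]}$ is a P-matrix.

If also $\tilde e^2=0$, then $e_i=e_i^1v_i$. Rows $1,\dots,k$ of $W$ are those
of $\Lambda$, and $W\one=Y(v)=0$ at $\eta=0$. For $j\ge1$ we have
$W_{0j}=\kappa\Lambda_{0j}$, where
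\[
\kappa=\bar fb\ \text{ for type (S)},\qquad
\kappa=\bar fb+\gamma=\Lambda_{00}\,\bar f(b-a)\ \text{ for type (G)}.
\]
For type (G) we used $ca=cb=1$ and $(\Lambda v)_0=b+\Lambda_{00}(a-b)$. By
(v), $\kappa\ne0$. Divide $Y_0$ by this constant, which preserves (a). Then
$W$ has the off-diagonal entries of $\Lambda$ and zero row sums, so (b) holds.
Lemma~\ref{lem.crit} completes the proof.
\end{proof}

\noindent
{\bf The remaining blocks:} In the cases left out so far, $\Gamma=I$.

\begin{proposition}\label{prop.rest}
If $n=2$, or if $n\ge3$ and $A$ is a multiple of the identity, then every
block of type (S) or (G) is assignable.
\end{proposition}

\begin{proof}
Call a block \emph{split} if there are coordinates $e_i^1,\dots,e_i^n$ for
each $e_i$ and grounded matrices $\Lambda^1,\dots,\Lambda^n$ such that every
$h_i^\ell=\sum_j\Lambda^\ell_{ij}e_j^\ell$ is a static row of node $i$. Blocks
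of type (G) are split. So is a block of type (S) whose output matrices contain
$n$ independent rows $f_1,\dots,f_n$. Indeed, if $f_\ell$ belongs to node $r$,
take $e_i^\ell=f_\ell e_i$ and
$\Lambda^\ell=\Lambda+\mathbf e_r\mathbf e_r^\top$.

\smallskip
\emph{The case $n=2$.} Let $M$ be a P-matrix of even size $\nu$, let $F$ be
any real matrix of that size, and let $p$ be real and monic of degree $\nu$.
In the notation of Lemma~\ref{lem.deg}, the coefficient of $s^{\nu-|S|}$ in
$\det(sI+\Delta(\theta)M)$ is $\det\Delta(\theta)_S\det M_S$. So the map from
$\theta$ to the non-leading coefficients has nonzero degree. The degree is
stable under small perturbations, and hence
\[
\det\bigl(sI-\epsilon F+\Delta(\theta)M\bigr)=\epsilon^\nu p(s/\epsilon)
\]
has a solution $\theta$ for small $\epsilon>0$. Then
$F-\epsilon^{-1}\Delta(\theta)M$ has characteristic polynomial $p$.

For a split block, apply this with $M=\diag\{\Lambda^1,\Lambda^2\}$ reordered
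by nodes, and with $F$ the open-loop matrix. If the block is not split, it is
of type (S) and its output rows span a line, so some $(A,C_r)$ is observable.
Put $K_r=0$, and let $L_r$ assign a real quadratic factor of $p$. The other
nodes assign the remaining factor, with $M=\Lambda_\cJ\otimes I_2$ and
$\cJ=[0,k]\setminus\{r\}$.

\smallskip
\emph{The case $n\ge3$.} By shifting $s$ we may take $A=0$. Every block is now
split. Rescaling each $e_i^\ell$ as in Step~1, we may assume
$\Lambda^\ell\one=\mathbf e_0$ for all $\ell$. For $\ell\ge3$ put $v_0^\ell=0$,
and $v_i^\ell=1$ for $i\ge1$. Take the dynamic rows
\[
se_0^2+h_0^1,\qquad
s(e_i^\ell-v_i^\ell e_i^1+\mu_i^\ell e_i^2)+D_i^\ell h_i^\ell
\quad(i\in[0,k],\ \ell\ge3),
\]
and the static rows
\[
Y_0=\gamma h_0^1+\beta h_0^2+\sum_{\ell\ge3}h_0^\ell,\qquad
Y_i=h_i^1,\quad Z_i=h_i^2\quad(i\in[1,k]).
\]
Collect the entries with $\ell\ge3$ in vectors $e',v,\mu$ and a diagonal
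matrix $D$. Put $\Lambda'=\diag\{\Lambda^\ell\}_{\ell\ge3}$ and $F=D\Lambda'$,
and define the row $o$ by $oe'=\sum_{\ell\ge3}h_0^\ell$.

We first choose $D$ invertible and such that $(F,o)$ is observable. Let $D$ be
invertible, and suppose that $Fx=sx$ and $ox=0$, where $x\ne0$ has support
$\cJ$. Then $s\ne0$, and $(\Lambda'x)_j=0$ for $j\notin\cJ$. These equations
and $ox=0$ confine $x$ to a proper subspace of $\C^\cJ$ that does not depend
on $D$. This follows from irreducibility if $\cJ$ contains some but not all
indices of a matrix $\Lambda^\ell$, and from $ox=0$ otherwise. So the entries
$D_j=sx_j/(\Lambda'x)_j$, $j\in\cJ$, are rational functions of at most
$|\cJ|-1$ parameters, namely $s$ and the direction of $x$. Almost every real
$D$ avoids these finitely many exceptional sets.

On the common kernel of the rows $Y_i,Z_i$ with $i\ge1$, we have
$e_i^1=h_0^1=\xi$ and $e_i^2=h_0^2=\xi'$ for all $i$. In the coordinates
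$(\xi',\xi,e'-\xi v)$, the other rows have the matrix
\[
\begin{bmatrix}s&1&0\\ s\mu&Fv&sI+F\\ \beta&\gamma+ov&o\end{bmatrix}.
\]
Write $\mu=Fv+\tilde\mu$ and $\gamma=\tilde\gamma-ov$, and let
$\eta=(\beta,\tilde\gamma,\tilde\mu)\in\R^{d+1}$. Clearing the second column
with the first row shows that the determinant is, up to sign,
\[
(\beta-\tilde\gamma s)\det(sI+F)-s\,o\,\adj(sI+F)\,\tilde\mu .
\]
This is linear in $\eta$. If it vanishes, its constant term gives $\beta=0$,
its top term gives $\tilde\gamma=0$, and observability gives $\tilde\mu=0$. So
(a) of Lemma~\ref{lem.crit} holds.

The forms listed in (b) are clearly coordinates, and $W'=\Lambda^2_{[1,k]}$.
Rows $1,\dots,k$ of $W$ are those of $\Lambda^1$. At $\eta=0$ we have
$\gamma=-ov>0$. Row $0$ of $W$ has sum $\gamma+ov=0$ and off-diagonal entries
$\gamma\Lambda^1_{0j}+\sum_{\ell\ge3}\Lambda^\ell_{0j}\le\gamma\Lambda^1_{0j}$.
So $W$ is the Laplacian of a strongly connected digraph, and
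Lemma~\ref{lem.crit} applies.
\end{proof}

\noindent
{\bf Solvability of the problem:} We can now describe all attainable spectra.

\begin{theorem}\label{th.main}
Let $n\ge2$. There is a message matrix $\Gamma$ with $\min\{n,g+2\}$ rows,
depending only on $A,C_1,\dots,C_N$, such that the following are equivalent
for every weighted digraph on $[1,N]$.
\begin{itemize}
\item[i)] Assumption~\ref{ass} holds.
\item[ii)] For every choice of real monic polynomials $p_\cS$ of degree
$n|\cS|$, one for each strongly connected component $\cS$, there are gains in
\eqref{eq.obs} with $\det(sI-\Phi)=\prod_\cS p_\cS$.
\end{itemize}
No other polynomial is attainable, whatever the message matrix. Under i), in
particular, all estimates can be made exact for $t\ge nN$.
\end{theorem}

\begin{proof}
Take $\Gamma$ from Step~2. Step~1 and Propositions~\ref{prop.main}
and~\ref{prop.rest} show that i) implies ii). Step~1 also shows that
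$\det(sI-\Phi)$ always has the stated form. Choosing $p_\cS=s^{n|\cS|}$ gives
$\Phi^{nN}=0$.

If i) fails, there are a source component $\cS$, a number $\lambda$ and a
vector $x\ne0$ with $Ax=\lambda x$ and $C_ix=0$ for all $i\in\cS$. Then
\begin{equation}\label{eq.fixed}
\Phi_\cS(\one\otimes x)=\lambda(\one\otimes x)
\end{equation}
for every message matrix and all gains, so ii) fails.
\end{proof}

For convergence, only the unstable eigenvalues matter. Let $g_u$ be the
largest geometric multiplicity of an eigenvalue with $|\lambda|\ge1$, and let
$g_u=0$ if there is none.

\begin{theorem}\label{th.det}
Let $n\ge2$. For every weighted digraph, the following are equivalent.
\begin{itemize}
\item[i)] Every source component is jointly detectable.
\item[ii)] Some message matrix and gains make $\Phi$ Schur.
\item[iii)] Statement ii) holds with a message matrix of at most
$\min\{n,g_u+2\}$ rows.
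\end{itemize}
\end{theorem}

\begin{proof}
Clearly iii) implies ii), and ii) implies i) by \eqref{eq.fixed}. Assume i).
Let $X_u$ be the real spectral subspace of the eigenvalues with
$|\lambda|\ge1$, and let $X\supseteq X_u$ be $A$-invariant. If all gains have
range in $X$, then $X^N$ is invariant under $\Phi$, and the map induced on the
quotient is Schur. So it suffices to treat the plant restricted to $X$, and to
extend its message matrix to $\R^n$ arbitrarily.

If $X_u=0$, zero gains suffice. If $\dim X_u\ge2$, take $X=X_u$. The
restricted plant satisfies Assumption~\ref{ass}, and Theorem~\ref{th.main}
applies.

If $\dim X_u=1$, obtain $X$ by adding a stable invariant line or plane. Then
$2\le\dim X\le\min\{n,g_u+2\}$. Each source component has a node $r$ for which
$C_r$ does not vanish on $X_u$. Choose one such node per source component, put
$K_r=0$, and let $L_r$ make $A-L_rC_r$ Schur. Every strongly connected
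component of the graph on the remaining nodes has an edge entering it from
outside. It is therefore a block of type (G), and it is assignable for the
plant restricted to $X$.
\end{proof}

The next result shows that there is little room to shorten the messages, and
that both theorems fail for $n=1$.

\begin{proposition}\label{prop.lower}
\leavevmode
\begin{itemize}
\item[i)] If some $C_i$ is zero and $\Gamma$ has fewer than $g$ rows, then an
eigenvalue of $A$ is an eigenvalue of $\Phi$ for all gains.
\item[ii)] Let $n$ be odd, and let $A$ be one Jordan miniblock with real
eigenvalue $\lambda$, $|\lambda|\ge3$, so that $g=1$. Let $N=3$, $C_1=I$ and
$C_2=C_3=0$, and let the nonzero weights be $a_{21}=a_{23}=a_{32}=1$. Then
Assumption~\ref{ass} holds, but $\Phi$ is never Schur if $\Gamma$ has one row.
\end{itemize}
\end{proposition}

\begin{proof}
For i), some eigenvector $x$ of $A$ lies in $\ker\Gamma$, and
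$\mathbf e_i\otimes x$ is an eigenvector of $\Phi$.

For ii), note that for any message matrix with one row, the identity
$\det(I+MM')=\det(I+M'M)$ gives
\begin{equation}\label{eq.scalar}
\det(sI-\Phi_\cS)=\det\bigl(\diag\{\alpha_i\}+\diag\{\beta_i\}\cL_\cS\bigr),
\end{equation}
where $\alpha_i=\det(sI-A+L_iC_i)$ and $\beta_i=\Gamma\adj(sI-A+L_iC_i)K_i$.
Put $\alpha=(s-\lambda)^n$. The characteristic polynomial $p$ of the component
$\{2,3\}$ then satisfies
\[
p=(\alpha+2\beta_2)(\alpha+\beta_3)-\beta_2\beta_3,\qquad\text{so}\qquad
p+\alpha^2=(\alpha+\beta_2)(2\alpha+\beta_3).
\]
The factor $\alpha+\beta_2$ has odd degree $n$, and hence a real root $s_0$.
Thus $p(s_0)=-\alpha(s_0)^2\le0$. If $p$ were Schur, it would be positive
outside $(-1,1)$. We would get $|s_0|<1$ and
$|p(s_0)|<2^{2n}<\alpha(s_0)^2$, a contradiction.
\end{proof}

\begin{remark}\label{rem.comp}
Condition \eqref{eq.old} is exact for the gains considered in \cite{FVGY}. Our
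results show that, for $n\ge2$, it is a restriction caused by those gains and
not by the network. Indeed, no estimator of any kind can converge if a source
component is not jointly detectable, because its nodes then see the same
signals along two trajectories that do not approach each other. Hence
Theorem~\ref{th.det} covers every instance with $n\ge2$ that is solved in
\cite{GaoYang,FVGY,FVGY2}, and every other solvable instance with $n\ge2$. It
needs no independence assumption on the output matrices. The observers have
order $n$, while those of \cite{FVGY} may be larger, and a message has at most
$g_u+2$ entries instead of $n$.

For a strongly connected graph and $n\ge2$, Theorem~\ref{th.main} gives free
spectrum assignment, as in \cite{WangMorse}. It does so without the $N-1$
additional states, without separate gains on the edges, and with shorter
messages when $g+2<n$. Being algebraic, it also holds in continuous time.
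Unlike in \cite{Mitra}, a node never has to tell its neighbors apart, since it
uses only the prescribed sum $\sum_ja_{ij}\Gamma\hat x_j$.

On the other hand, when \eqref{eq.old} holds, the gains of \cite{FVGY} are much
easier to find. Our proof gives neither a formula for the gains nor a bound on
their size.
\end{remark}

\section{Numerical Example}\label{sec.ex}
Let $A=\diag\{\lambda,-\lambda\}$ with $\lambda\ge1$, and let
$C_1=[\,1\ \ 0\,]$, $C_2=[\,0\ \ 1\,]$ and $C_3=0$. Nodes $1$ and $2$
communicate only through node $3$, with
\[
\cL=\begin{bmatrix}1&0&-1\\0&1&-1\\-1&-1&2\end{bmatrix}.
\]
No node can estimate the state alone. Deleting node $1$ or node $2$ leaves a
matrix with eigenvalues $(3\pm\sqrt5)/2$. So \eqref{eq.old} is feasible
exactly when $\lambda<3/\sqrt5\approx1.34$.

Theorem~\ref{th.main} guarantees an observer with finite-time convergence for
every $\lambda$. In this example one can be written down, and it needs only
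one scalar per message. Take $\Gamma=[\,1\ \ 1\,]$ and
\[
L_1=K_2=\begin{bmatrix}\lambda\\0\end{bmatrix},\qquad
L_2=K_1=\begin{bmatrix}0\\-\lambda\end{bmatrix},\qquad
K_3=\frac{\lambda}{4}\begin{bmatrix}1\\-1\end{bmatrix}.
\]
By \eqref{eq.scalar},
\[
\det(sI-\Phi)=\det\begin{bmatrix}
s^2&0&\lambda s\\ 0&s^2&-\lambda s\\ -\lambda^2/2&-\lambda^2/2&s^2
\end{bmatrix}=s^6 .
\]
All three estimates are therefore exact after at most six steps.

\section{Conclusions}\label{sec.concl}
For plants of order at least two, a Luenberger observer with one static
consensus gain per node can be made convergent whenever the source components
are jointly detectable, whatever the edge weights. If they are jointly
observable, the spectrum of every strongly connected component can be assigned
with messages of at most $g+2$ scalars. Since $g$ scalars are not always
enough, the best additive constant is $1$ or $2$; we have not determined
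which. It also remains open how to compute well-conditioned gains, and how
sensitive such observers must be to noise and to errors in the weights.

\appendix
\section*{Appendix}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

We use the following standard properties of the Brouwer degree
\cite[Ch.~1]{Deimling}. It is invariant under homotopies without zeros on the
boundary, and it is multiplicative for product maps. At a regular value it
equals the signed number of preimages. If it is nonzero, the image contains a
neighborhood of the value.

\begin{lemma}\label{lem.deg}
For $\theta\in\R^r$, let $\Delta(\theta)$ be the block diagonal matrix with
blocks
\[
\begin{bmatrix}\theta_{2j-1}&\theta_{2j}\\-|\theta_{2j}|&0\end{bmatrix},
\qquad 1\le j\le h=\lfloor r/2\rfloor,
\]
followed by the scalar block $\theta_r$ if $r$ is odd. For $\theta\ne0$, let
$S=S(\theta)$ be the set of its nonzero rows. Then $\Delta(\theta)$ vanishes
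outside $S\times S$, and $\Delta(\theta)_S$ is invertible. If
$\psi:\R^r\to\R^r$ is continuous and
\begin{equation}\label{eq.sign}
\psi_{|S|}(\theta)\det\Delta(\theta)_S>0\qquad\text{for all }\theta\ne0,
\end{equation}
then $\psi$ has degree $\pm h!$ at the value $0$, on every ball centered at
the origin.
\end{lemma}

\begin{proof}
A $2\times2$ block is invertible if $\theta_{2j}\ne0$. Otherwise only its
upper left entry can be nonzero. This proves the first assertion.

Condition \eqref{eq.sign} excludes zeros other than the origin, and it is
preserved by convex combinations. So all maps that satisfy it have the same
degree. One of them is the map $\psi^0$ defined by
\[
s^r+\sum_{j=1}^r\psi^0_j(\theta)s^{r-j}=\det\bigl(sI+\Delta(\theta)\bigr),
\]
since $\psi^0_{|S|}(\theta)=\det\Delta(\theta)_S$. The right side is the
product of the quadratics $s^2+\theta_{2j-1}s+\theta_{2j}|\theta_{2j}|$, times
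$s+\theta_r$ if $r$ is odd. Hence $\psi^0$ is proper and of class $C^1$, and
its degree can be computed at any regular value.

Take a real monic polynomial of degree $r$ with simple roots, at most one of
them real. It has $h!$ preimages, one for each ordering of its quadratic
factors. They are regular points, because the factors are pairwise coprime and
each $\theta_{2j}$ is nonzero. They differ by permutations of the pairs
$(\theta_{2j-1},\theta_{2j})$. Such permutations preserve both $\psi^0$ and
the orientation of $\R^r$, so all preimages have the same sign.
\end{proof}

\end{document}
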